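# Independent Mechanisms Alone Identify the Causal Direction in Bivariate Continuous-Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for orienting a continuous variable $X$ and a discrete variable $Y$ restrict the form of the mechanisms. We prove that independence of the mechanisms is enough. The model $X\to Y$ is any prior under which $P(X)$ and $P(Y\mid X)$ are independent. The model $Y\to X$ is any prior under which $P(Y)$ and the individual conditionals $P(X\mid Y=k)$ are independent and the vector $P(Y)$ has a density. We show that every prior of the first kind is singular to every prior of the second kind, outside the distributions for which $P(Y\mid X)$ takes only countably many values. No functional form, smoothness, positivity or tail condition is needed, and $X$ may have any dimension. Neither the exception nor the independence across classes can be removed. Consequently, outside the exceptional set, Bayesian model selection recovers the direction almost surely from one observational sample, whichever priors of these kinds generate the problem. The proof combines a sum-product argument with an almost sure form of the entropy power inequality.

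## 1 Introduction

Suppose that a hormone level is associated with a diagnosis. Either may be the cause of the other, and every joint distribution can be generated in both ways. Observational data can therefore decide the direction only under some assumption.

The standard assumption is the *principle of independent mechanisms*: nature chooses the distribution of the cause separately from the mechanism that produces the effect (Janzing and Schölkopf, 2010; Peters et al., 2017). A basic question of causal discovery is whether this principle determines the direction by itself. For two finite variables, or two continuous variables, it does not, because Dirichlet and normal-Wishart priors satisfy it in both directions (Dawid and Lauritzen, 1993).

For a continuous $X$ and a discrete $Y$, Maeda et al. (2025) use two independence postulates. Under $X\to Y$, the mechanism is independent of $P(X)$. Under $Y\to X$, each value of $Y$ has its own independently chosen conditional. Their identifiability theorem also needs a monotone threshold model in one direction, generalized normal mixtures or location shifts in the other, and an assumption that excludes location shifts under $X\to Y$.

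We keep the two postulates and remove the functional restrictions. Our contributions are the following.

- We prove that **any** two priors obeying the respective postulates, subject to a mild nondegeneracy assumption, are mutually singular outside the distributions that reduce to a contingency table (Theorem 1). Exact independence is not required: finite mutual information between the mechanisms suffices.
- We show that every distribution in the exceptional set is the mean of a prior that obeys both postulates, and that independence across the values of $Y$ cannot be dropped (Propositions 1 and 2).
- We deduce that continuous-discrete edges can be oriented inside larger networks, including polytrees (Corollary 2), and that Bayesian model selection is consistent (Theorem 2).

All proofs are in Appendix A.

## 2 Related Studies

**Functional causal model-based approaches.** Identifiability for mixed pairs is known in linear and additive noise models (Zeng et al., 2022; Yao et al., 2025), in conditionally parametric models (Janzing et al., 2009; Mishra and Mitra, 2026), and in the model of Maeda et al. (2025). Each result uses two model classes that barely intersect. In our setting, both priors may have full support.

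**Bayesian approaches.** Dhir et al. (2024) express independence of mechanisms through product priors, as we do. They show that the two marginal likelihoods can agree only if the priors factorize in both directions, and they analyze the error caused by overlap between the models. Two different priors can still overlap heavily. For two finite variables, Chalupka et al. (2016) accept an inherent error for this reason. The almost sure guarantee of Qiao et al. (2026) assumes an identifiable space of mechanisms. Guo et al. (2023) need no functional restriction, but they observe many environments. We observe one.

**Characterization theorems.** Lukacs (1955) proved that nondegenerate independent positive variables with independent sum and ratio are gamma distributed. Geiger and Heckerman (1997) characterized the Dirichlet prior by parameter independence in both directions. Byrne and Dawid (2014) study related priors for case-control data. These results concern one prior that factorizes exactly in two ways. Identification requires more: two different priors must have no common component.

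**Entropy methods.** We borrow three ideas. The conditionally independent copies in Lemma 2 come from the entropic Balog–Szemerédi–Gowers lemma (Tao, 2010). The passage from the sharp Young inequality to the entropy power inequality is due to Lieb (1978). Ryu and Kim (2022) use the latter inequality to prove the Kac–Bernstein independence characterization. For entropic sum-product estimates, see Máthé and O'Regan (2023).

## 3 Preliminaries

Let $Y\in\{1,\dots,K\}$ with $K\ge2$. Let $X$ take values in a standard Borel space $\mathcal X$ with a $\sigma$-finite measure $\nu$, such as $\mathbb R^d$ with Lebesgue measure. A joint distribution is a tuple $f=(f_1,\dots,f_K)$ of nonnegative functions whose integrals $\pi_k=\int f_k\,d\nu$ are positive and sum to one. These tuples form a Borel set $\mathcal P\subset L^1(\nu)^K$, and a *prior* is a probability measure on $\mathcal P$. The two factorizations are

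$$f_k(x)=p(x)\,q_k(x)=\pi_k\,g_k(x),$$

where $p$ is the density of $X$, $q_k(x)=P(Y=k\mid X=x)$, and $g_k$ is the density of $X$ given $Y=k$.

**Definition 1 (Tabular distribution).** A distribution $f$ is **tabular** if $(q_1(X),\dots,q_K(X))$ almost surely lies in a countable set. We write $\mathcal D$ for the set of non-tabular distributions.

Thus $f$ is tabular when $Y$ depends on $X$ only through a countable partition of $\mathcal X$. For $K=2$, this means that the density ratio $g_2(X)/g_1(X)$ is a discrete random variable.

On $\mathbb R^d$, we have $f\in\mathcal D$ as soon as some $q_k$ is $C^1$ with nonzero gradient on a nonempty open set where $p>0$. In particular, **among positive $C^1$ densities on a connected open set, the only tabular ones are those with $X$ independent of $Y$.**

**Definition 2 (Quasi-independence).** Random elements of standard Borel spaces are **quasi-independent** if their joint law is absolutely continuous ($\ll$) with respect to the product of their laws. For two elements we write $A\bowtie B$.

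Independence implies $A\bowtie B$, and so does finite mutual information. Write $\mathcal L(A)$ for the law of $A$. The following facts are consequences of Fubini's theorem and disintegration.

- **(Q1)** It suffices that the joint law be absolutely continuous with respect to some product of $\sigma$-finite measures.
- **(Q2)** Quasi-independence survives grouping the elements and applying a measurable map to each. It also survives an absolutely continuous change of probability, such as conditioning on an event.
- **(Q3)** $A\bowtie B$ if and only if $\mathcal L(A\mid B=b)\ll\mathcal L(A)$ for almost every $b$.
- **(Q4)** If $A\bowtie B$ and $A$ has no atoms, then $P(A=\psi(B))=0$ for every measurable $\psi$.

**Definition 3 (Singularity on a set).** Priors $\Pi$ and $\Pi'$ are **singular on** $\mathcal D$ if some Borel set $\mathcal S\subset\mathcal D$ satisfies $\Pi(\mathcal D\setminus\mathcal S)=0$ and $\Pi'(\mathcal S)=0$.

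**Definition 4 (Flat measure).** A finite measure on $\mathbb R^n$ is **flat** if it is absolutely continuous with respect to a countable sum of Lebesgue measures on affine subspaces. A point counts as an affine subspace with unit mass.

## 4 Model

As in Maeda et al. (2025), there are three possible relationships and no latent common cause. We represent each relationship by a class of priors.

### 4.1 The model where $X$ causes $Y$

A **forward prior** is the law of $f=(pq_1,\dots,pq_K)\in\mathcal P$, where $p$ is a random density, $q$ is a random mechanism, and $p\bowtie q$.

Nothing else is assumed. The mechanism can be a threshold model, a neural network or a transformed stochastic process. Either factor can be deterministic.

### 4.2 The model where $Y$ causes $X$

A **backward prior** is the law of $f=(\pi_1g_1,\dots,\pi_Kg_K)\in\mathcal P$, where $\pi,g_1,\dots,g_K$ are quasi-independent and satisfy the following assumption.

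**Assumption 1 (Nondegeneracy).** One of the following holds.

- **Case 1: Random class probabilities.** The vector $\pi$ has a Lebesgue density on the simplex. The laws of the $g_k$ are arbitrary.
- **Case 2: Designed class probabilities.** The vector $\pi$ is fixed or takes countably many values. For each $k$ and $\nu$-almost every $x$, the random number $g_k(x)$ has no atom in $(0,\infty)$.

Some such assumption is necessary, since a point mass factorizes in both directions.

Independently parameterized mixtures give backward priors. So do location shifts of a fixed shape, when the $K$ shifts have a joint density. A shape that is drawn from an atomless law and shared by all classes violates independence across classes and is not covered.

### 4.3 The model without a causal relationship

A **null prior** is any prior concentrated on distributions in which $X$ and $Y$ are independent. Such distributions are tabular.

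## 5 Genericity Analysis

Take $K=2$, and think of $U_i$ and $V_i$ as the values of $f_1$ and $f_2$ at a point $x_i$. Put

$$W=U+V,\qquad L=\log V-\log U,$$

with all operations coordinatewise. After a random rescaling, a backward prior gives $U\bowtie V$ and a forward prior gives $W\bowtie L$. A common component of the two priors would have both properties. In this section we show that they cannot both hold along a suitable convergent sequence.

### 5.1 Rigidity at finitely many points

The priors are arbitrary, so $(U,V)$ might live on a curve or a fractal. The first three lemmas exclude this. They show that the law must be flat in both additive and multiplicative coordinates, which forces it to have a density.

**Lemma 1 (Two pairs give all six).** *Let $U,V$ be random vectors in $(0,\infty)^n$ with $U\bowtie V$ and $W\bowtie L$. Then any two of $U,V,W,L$ are quasi-independent.*

**Lemma 2 (Additive rigidity).** *Let $A,B$ be random vectors in $\mathbb R^n$. If any two of $A$, $B$ and $A+B$ are quasi-independent, then $\mathcal L(A)$ is flat.*

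**Lemma 3 (Existence of a density).** *In the setting of Lemma 1, suppose that no $U_i$ has an atom and that $L_1,\dots,L_n$ are almost surely distinct. Then $(U,V)$ has a Lebesgue density on $\mathbb R^{2n}$.*

### 5.2 Incompatibility along a convergent sequence

Let $A=(A_i)_{i\ge1}$ be a random real sequence such that each $A^n=(A_1,\dots,A_n)$ has a density $d_{A,n}$. Define

$$s_n(A)=-\frac2n\log d_{A,n}(A^n).$$

This is a random version of the logarithm of the entropy power. It is almost surely finite, even when the entropy does not exist. Let $h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$.

**Lemma 4 (Almost sure entropy power inequality).** *Let $A\bowtie B$ be two such sequences and let $\theta\in(0,1)$. Then, almost surely,*

$$\liminf_{n\to\infty}\,\big[s_n(A+B)-\theta s_n(A)-(1-\theta)s_n(B)\big]\ge h(\theta).$$

We apply this once to the sum and once to the log-ratio.

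**Lemma 5 (Incompatibility of the two factorizations).** *No random sequences $U,V\in(0,\infty)^{\mathbb N}$ satisfy all of the following:*

1. *$U\bowtie V$ and $W\bowtie L$;*
2. *the $L_i$ are almost surely distinct;*
3. *almost surely $U_i\to a$ and $V_i\to b$, with random limits $a,b\in(0,\infty)$;*
4. *none of $a,U_1,U_2,\dots$ has an atom.*

The randomness of the limit matters. If all $i^2U_i$ and $i^2V_i$ are independent $\mathrm{Gamma}(i^2,1)$ variables, then every condition holds except that $a=1$.

## 6 Identifiability

### 6.1 Identifiability theorem

**Theorem 1 (Independent mechanisms identify the direction).** *Every forward prior and every backward prior are singular on $\mathcal D$.*

The separating set depends on the priors. This is unavoidable, because every point mass is a forward prior. One rule can nevertheless serve countably many priors at once. Call a prior **admissible** if it is a null prior, or a forward or backward prior concentrated on $\mathcal D$. The last requirement plays the role of faithfulness.

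**Corollary 1 (One rule for a countable family).** *For every countable family of admissible priors there is a Borel map*

$$\Phi:\mathcal P\to\{X\to Y,\ Y\to X,\ \text{no relationship}\}$$

*that is almost surely correct under each prior in the family.*

For example, there is a single rule that is correct under all admissible priors that a computer program can sample from.

### 6.2 Necessity of the conditions

**Proposition 1 (Tabular distributions must be excluded).** *For every tabular $f$, there are priors with mean $f$, arbitrarily concentrated around $f$, that are both forward and backward.*

**Proposition 2 (Independence across classes is needed).** *Let $\mathcal X=[0,1]$ and $K=2$. There is a forward prior concentrated on $\mathcal D$ that has the same null sets as a prior under which $\pi$ has a density and is independent of the pair $(g_1,g_2)$.*

### 6.3 Edges in larger networks

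Let $X$ and $Y$ belong to a finite set of variables whose mechanisms are positive conditional densities. Let $G$ and $G'$ be directed acyclic graphs on these variables such that

$$\mathrm{pa}_G(X)=Z\cup\{Y\},\qquad \mathrm{pa}_{G'}(Y)=Z\cup\{X\}\tag{1}$$

for some set $Z$ of other variables. Write $f^z$ for the conditional distribution of $(X,Y)$ given $Z=z$.

**Corollary 2 (Orientation of a mixed edge).** *Let $\Pi_G$ and $\Pi_{G'}$ be priors that draw the mechanisms of the respective graphs independently. Under $\Pi_G$, suppose that the $K$ kernels $P(X\mid Y=k,Z=\cdot)$ are also independent, and that $P(Y=\cdot\mid Z=z)$ has a density on the simplex for almost every $z$. Then $\Pi_G$ and $\Pi_{G'}$ are singular on the set of distributions with $f^z\in\mathcal D$ for a non-null set of $z$.*

Condition (1) holds for the reversal of a covered edge. It also holds, with $Z=\emptyset$, whenever two Markov equivalent graphs disagree on an edge that lies in no triangle. Indeed, a second parent would create a v-structure that the other graph lacks. So (1) applies to every continuous-discrete edge of a polytree that conditional independence leaves unoriented.

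## 7 Method

Theorem 1 gives a guarantee for Bayesian model selection, as used by Dhir et al. (2024). Given independent observations $(x_i,y_i)_{i\le N}$, the procedure has three steps.

**Step 1: Specifying the priors.** Choose countably many admissible priors $\Pi_j$ and positive weights $w_j$ that sum to one.

**Step 2: Computing the evidence.** Compute $m_j=w_j\int\prod_{i\le N}f_{y_i}(x_i)\,\Pi_j(df)$.

**Step 3: Selecting the relationship.** Sum the $m_j$ within each of the three relationships, and return the relationship with the largest sum.

**Theorem 2 (Consistency).** *For every $j$ and $\Pi_j$-almost every $f$, when the observations are drawn from $f$, the posterior probability of the true relationship tends to one almost surely. In particular, the probability of error under each $\Pi_j$ tends to zero.*

## 8 Conclusion

For a continuous and a discrete variable, independent choice of the mechanisms determines the causal direction almost surely, unless the distribution reduces to a contingency table. Threshold models, additive noise and parametric conditionals can make the direction easier to compute, but identification does not depend on them.

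The result has limits. It gives no convergence rate and no efficient algorithm for general priors, and it assumes that there is no latent confounder. We have not settled singular continuous priors on the class probabilities, or pairs of graphs for which (1) fails.

## References

- W. Beckner (1975). Inequalities in Fourier analysis. *Ann. of Math.* 102, 159–182.
- S. Byrne and A. P. Dawid (2014). Retrospective-prospective symmetry in the likelihood and Bayesian analysis of case-control studies. *Biometrika* 101, 189–204.
- K. Chalupka, F. Eberhardt and P. Perona (2016). Estimating causal direction and confounding of two discrete variables. arXiv:1611.01504.
- A. P. Dawid and S. L. Lauritzen (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* 21, 1272–1317.
- A. Dhir, S. Power and M. van der Wilk (2024). Bivariate causal discovery using Bayesian model selection. *ICML*.
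- D. Geiger and D. Heckerman (1997). A characterization of the Dirichlet distribution through global and local parameter independence. *Ann. Statist.* 25, 1344–1369.
- S. Guo, V. Tóth, B. Schölkopf and F. Huszár (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. *NeurIPS*.
- D. Janzing and B. Schölkopf (2010). Causal inference using the algorithmic Markov condition. *IEEE Trans. Inform. Theory* 56, 5168–5194.
- D. Janzing, X. Sun and B. Schölkopf (2009). Distinguishing cause and effect via second order exponential models. arXiv:0910.5561.
- A. S. Kechris (1995). *Classical Descriptive Set Theory*. Springer.
- E. H. Lieb (1978). Proof of an entropy conjecture of Wehrl. *Comm. Math. Phys.* 62, 35–41.
- E. Lukacs (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* 26, 319–324.
- G. W. Mackey (1957). Borel structure in groups and their duals. *Trans. Amer. Math. Soc.* 85, 134–165.
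- T. N. Maeda, S. Shimizu and H. Matsui (2025). Density ratio-based causal discovery from bivariate continuous-discrete data. arXiv:2505.08371.
- A. Máthé and W. O'Regan (2023). Discretised sum-product theorems by Shannon-type inequalities. arXiv:2306.02943.
- S. Mishra and U. Mitra (2026). On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942.
- J. Peters, D. Janzing and B. Schölkopf (2017). *Elements of Causal Inference*. MIT Press.
- M. S. Pinsker (1964). *Information and Information Stability of Random Variables and Processes*. Holden-Day.
- J. Qiao et al. (2026). CDFM: towards a general-purpose causal discovery foundation model. arXiv:2607.11508.
- W. Rudin (1962). *Fourier Analysis on Groups*. Interscience.
- J. J. Ryu and Y.-H. Kim (2022). An information-theoretic proof of the Kac–Bernstein theorem. arXiv:2202.06005.
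- T. Tao (2010). Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.* 19, 603–639.
- R. Yao, T. Verdonck and J. Raymaekers (2025). Causal discovery in mixed additive noise models. *AISTATS*.
- Y. Zeng, S. Shimizu, H. Matsui and F. Sun (2022). Causal discovery for linear mixed data. *CLeaR*.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Step 1: Truncation.** Let $\Omega_M$ be the event on which:

- all coordinates of $U$ and $V$ lie in $[1/M,M]$;
- the densities of $(U,V)$ and of $(W,L)$, relative to the products of their marginal laws, are at most $M$.

These events increase to an event of probability one. By (Q1), it suffices to prove the claim conditionally on each $\Omega_M$ of positive probability, and we now condition on it.

Mutual information is the smallest Kullback–Leibler divergence of the joint law from a product of probability measures. Hence $I(U;V)$ and $I(W;L)$ are at most $\log(M/P(\Omega_M))$.

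**Step 2: Counting entropy.** Write $[A]=\lfloor2^mA\rfloor$, and let $H$ be Shannon entropy. On $\Omega_M$, each of the six pairs from $U,V,W,L$ is a bi-Lipschitz image of $(U,V)$. A Lipschitz map sends a cube of side $2^{-m}$ into boundedly many such cubes. So each discretized pair has entropy $H([U],[V])+O(1)$, uniformly in $m$. Therefore

$$
\begin{aligned}
I([U];[W])+I([V];[L])&=H([U])+H([V])+H([W])+H([L])-2H([U],[V])+O(1)\\
&=I([U];[V])+I([W];[L])+O(1).
\end{aligned}
$$

The right side is bounded, by Step 1. As $m\to\infty$, the mutual information of the discretizations increases to that of the variables (Pinsker, 1964). Thus $I(U;W)$ and $I(V;L)$ are finite. Exchanging $U$ and $V$ handles the remaining two pairs. ∎

### A.2 Proof of Lemma 2

We use three classical results.

- A standard Borel group that carries a probability measure whose null sets are invariant under translations has a locally compact, second countable group topology generating its Borel sets (the Mackey–Weil theorem; Mackey, 1957, Theorem 7.1).
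- A locally compact abelian group has an open subgroup isomorphic to $\mathbb R^e\times C$ with $C$ compact (Rudin, 1962, Theorem 2.4.1).
- A Borel homomorphism between Polish groups is continuous (Kechris, 1995, Theorem 9.10).

Let $S=A+B$, $\mu=\mathcal L(A)$ and $\sigma_s=\mathcal L(A\mid S=s)$. By (Q3), for almost every $s$ we have $\sigma_s\ll\mu$ and $\mathcal L(B\mid S=s)\ll\mathcal L(B)$. We first show that almost every $\sigma_s$ is flat.

**Step 1: A conditional copy.** Let $(A',B')$ be a conditionally independent copy of $(A,B)$ given $S$, and put

$$D=A-A'=B'-B.$$

Given $(A,B)$, the law of $B'$ is absolutely continuous with respect to $\mathcal L(B)$. Since $A\bowtie B$, the triple $A,B,B'$ is quasi-independent. Hence $A\bowtie D$.

Given $S=s$, the pair $(A,A')$ has law $\sigma_s\otimes\sigma_s\ll\mu\otimes\mu$. Hence $S\bowtie(A,A')$, and so $S\bowtie(A,D)$. It follows that, for almost every $s$,

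$$\mathcal L(A,D\mid S=s)\ll\mathcal L(A,D)\ll\mathcal L(A)\otimes\mathcal L(D).$$

By (Q1), $A\bowtie D$ also holds conditionally on $S=s$. Fix such an $s$ and write $\sigma=\sigma_s$.

**Step 2: A group of translations.** Let $\check\sigma$ be the reflection of $\sigma$, and let $\rho=\sigma*\check\sigma$ be the conditional law of $D$. By (Q3), $\delta_a*\check\sigma\ll\rho$ for $\sigma$-almost every $a$. Since $\rho$ is symmetric, also $\delta_{-a}*\sigma\ll\rho$. So, for $\sigma\otimes\sigma$-almost every $(a,a')$,

$$\delta_{a-a'}*\rho=(\delta_a*\check\sigma)*(\delta_{-a'}*\sigma)\ll\rho*\rho.$$

Put $m=\sum_{j\ge1}2^{-j}\rho^{*j}$. Then $\delta_d*m\ll m$ for $\rho$-almost every $d$. Define

$$\Gamma=\{d\in\mathbb R^n:\delta_d*m\ll m\}.$$

This set is closed under addition. It is closed under negation because $m$ is symmetric, so it is a group.

It is also Borel. Indeed, $d\in\Gamma$ exactly when the mass of $(\delta_d*m-jm)^+$ tends to zero as $j\to\infty$, and this mass is lower semicontinuous in $d$. Finally, $\rho(\Gamma)=1$, and therefore $m(\Gamma)=1$.

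**Step 3: Structure of the group.** By the Mackey–Weil theorem, $\Gamma$ has a locally compact, second countable topology. Its inclusion in $\mathbb R^n$ is Borel, hence continuous.

Take an open subgroup $\mathbb R^e\times C$. The factor $C$ is trivial, because $\mathbb R^n$ has no nontrivial compact subgroup. The factor $\mathbb R^e$ is mapped onto a linear subspace $E$. By second countability, $\Gamma$ is a countable union of cosets of $E$.

Let $N$ be a Lebesgue null subset of one coset. Fubini's theorem gives $\int_Em(N+t)\,dt=0$. So $m(N+t)=0$ for some $t\in E\subset\Gamma$, and hence $m(N)=0$. Thus $m$ is flat. Since $\sigma\ll\delta_a*\rho\ll\delta_a*m$ for some $a$, the measure $\sigma$ is flat too.

**Step 4: Removing the conditioning.** The Borel sets on which $\mu$ restricts to a flat measure are closed under countable unions. Choose one, $F$, of maximal $\mu$-measure.

For almost every $s$, the restriction of $\mu$ to $\{d\sigma_s/d\mu>0\}$ is equivalent to $\sigma_s$, and so it is flat. By maximality, this set lies in $F$ up to a $\mu$-null set. Therefore $\sigma_s(F)=1$. Integrating over $s$ gives $\mu(F)=1$. ∎

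### A.3 Proof of Lemma 3

Suppose that $(U,V)$ lies in a Lebesgue null set with positive probability, and condition on this event. All hypotheses survive conditioning. We will reach a contradiction by finding a further conditioning under which $(U,V)$ has a density.

**Step 1: Reduction to affine subspaces.** By Lemma 1, we can apply Lemma 2 to the pairs

$$(U,V),\quad(V,U),\quad(\log U,-\log V),\quad(\log V,-\log U).$$

Hence $U$, $V$, $\log U$ and $\log V$ have flat laws.

Given a flat law, take an affine subspace of least dimension among those with positive mass. The restriction of the law to this subspace has a density on it. After four conditionings, we may therefore assume that each of the four vectors has a density on some affine subspace. Call the direction spaces of these subspaces $E_U,E_V,F_U,F_V$, respectively.

**Step 2: The directions agree.** Since $U\bowtie W$, for almost every $w$ the law of $U$ given $W=w$ still has a density on the affine subspace of $U$. Under this law, $w-U$ lies in the affine subspace of $V$. Hence $E_U\subset E_V$. By symmetry, $E_U=E_V=:E$.

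The same argument, applied to $\log V=L+\log U$, gives $F_U=F_V=:F$.

**Step 3: Comparing tangent spaces.** For $\xi\perp F$, the variable $\langle\xi,\log U\rangle$ is almost surely constant. The gradient of a $C^1$ function vanishes almost everywhere on each of its level sets. Apply this to $u\mapsto\langle\xi,\log u\rangle$ on the positive part of the affine subspace of $U$. Letting $\xi$ run over a basis of $F^\perp$, we obtain $\operatorname{diag}(U)^{-1}E\subset F$ almost surely.

Likewise, the functions $z\mapsto\langle\eta,e^z\rangle$ with $\eta\perp E$, on the affine subspace of $\log U$, give $\operatorname{diag}(U)F\subset E$. Both inclusions also hold for $V$. So, almost surely,

$$E=\operatorname{diag}(U)F=\operatorname{diag}(V)F.$$

Thus $E$ is invariant under $\operatorname{diag}(V/U)$. This matrix has the distinct eigenvalues $e^{L_i}$, so $E$ is spanned by coordinate vectors. No coordinate vector is missing, because no $U_i$ is constant. Hence $E=\mathbb R^n$.

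Both $U$ and $V$ now have densities on $\mathbb R^n$. Since $U\bowtie V$, the pair has a density on $\mathbb R^{2n}$, which is the desired contradiction. ∎

### A.4 Proof of Lemma 4

We use the sharp Young inequality (Beckner, 1975) in the following form. If $d_1,d_2,d_3$ are probability densities on $\mathbb R^n$, and $c_1,c_2,c_3\in(0,1)$ sum to $2$, then

$$\iint d_1(x)^{c_1}d_2(y)^{c_2}d_3(x+y)^{c_3}\,dx\,dy\le C^n,\qquad C^2=\prod_{j=1}^3\frac{(1-c_j)^{1-c_j}}{c_j^{c_j}}.$$

Take $(c_1,c_2,c_3)=(1-t\theta,\ 1-t(1-\theta),\ t)$ with $t\in(0,1)$. Then

$$
\begin{aligned}
2\log C&=-t\,h(\theta)+(1-t)\log(1-t)-c_1\log c_1-c_2\log c_2\\
&=-t\,h(\theta)+O(t^2).
\end{aligned}
$$

Since $A\bowtie B$, the vector $A^n+B^n$ has a density. Put

$$R_n=\frac{d_{A+B,n}(A^n+B^n)}{d_{A,n}(A^n)^{\theta}\,d_{B,n}(B^n)^{1-\theta}}.$$

Keep these three densities fixed, and integrate under the product law $\mathcal L(A)\otimes\mathcal L(B)$. Young's inequality gives $\mathbb E R_n^t\le C^n$.

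By Markov's inequality and the Borel–Cantelli lemma, $R_n^t\le n^2C^n$ for all large $n$, almost surely under the product law. Since $A\bowtie B$, this also holds almost surely under the true law. Hence

$$\liminf_n\Big(-\frac2n\log R_n\Big)\ge-\frac{2\log C}{t}=h(\theta)+O(t).$$

The expression in parentheses is $s_n(A+B)-\theta s_n(A)-(1-\theta)s_n(B)$. Let $t\to0$ along a sequence. ∎

### A.5 Proof of Lemma 5

Suppose that such sequences exist. By Lemma 3, every $(U^n,V^n)$ has a density, so $s_n$ is defined for all the sequences below. We derive three inequalities, show that they force equality, and conclude that $L$ determines $a+b$ with positive probability. Put

$$\Delta_n=s_n(U)-s_n(V),\qquad \omega_n=s_n(W)-s_n(V),\qquad \ell_n=s_n(L)-s_n(V).$$

**Step 1: Three inequalities.** A change of variables and condition 3 give

$$s_n(-\log U)=s_n(U)-\frac2n\sum_{i\le n}\log U_i=s_n(U)-2\log a+o(1).$$

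Similarly, $s_n(\log V)=s_n(V)-2\log b+o(1)$. Apply Lemma 4 to $(U,V)$ and to $(-\log U,\log V)$. Almost surely, for all rational $\theta,\varphi\in(0,1)$,

$$\omega_n\ge\theta\Delta_n+h(\theta)-o(1),\tag{2}$$

$$\ell_n\ge\varphi(\Delta_n-2\log a)-2(1-\varphi)\log b+h(\varphi)-o(1).\tag{3}$$

Next, the map $(u,v)\mapsto(u+v,\log v-\log u)$ is a diffeomorphism from $(0,\infty)^2$ onto $(0,\infty)\times\mathbb R$, with Jacobian $1/u+1/v$. Regard

$$\Lambda_n=\frac{d_{U,n}(U^n)\,d_{V,n}(V^n)}{d_{W,n}(W^n)\,d_{L,n}(L^n)\prod_{i\le n}(1/U_i+1/V_i)}$$

as a function of $(W,L)$. Under $\mathcal L(W)\otimes\mathcal L(L)$, the denominator is the density of $(U^n,V^n)$, so $\mathbb E\Lambda_n\le1$.

Therefore $\Lambda_n\le n^2$ for all large $n$, almost surely under this product law. Since $W\bowtie L$, the same holds under the true law. Taking logarithms gives

$$\omega_n+\ell_n\le\Delta_n+2\log(1/a+1/b)+o(1).\tag{4}$$

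**Step 2: Equality is forced.** Fix an outcome for which (2)–(4) hold. Together they bound $(\theta+\varphi-1)\Delta_n$ from above. Taking $\theta=\varphi=2/3$, and then $\theta=\varphi=1/3$, shows that $\Delta_n$ is bounded. Hence $\omega_n$ and $\ell_n$ are bounded too.

Let $(\Delta,\omega,\ell)$ be any limit point. We optimize (2) and (3) using the identity

$$\sup_{\theta}\,[\theta x+(1-\theta)y+h(\theta)]=\log(e^x+e^y).$$

Together with (4), this gives

$$e^{\omega}\ge1+e^\Delta,\qquad e^{\ell}\ge\frac{e^\Delta}{a^2}+\frac1{b^2},\qquad e^{\omega+\ell}\le e^\Delta\Big(\frac1a+\frac1b\Big)^2.$$

On the other hand,

$$(1+e^\Delta)\Big(\frac{e^\Delta}{a^2}+\frac1{b^2}\Big)-e^\Delta\Big(\frac1a+\frac1b\Big)^2=\Big(\frac{e^\Delta}{a}-\frac1b\Big)^2.$$

So $e^\Delta=a/b$, and all three inequalities are equalities. As the limit point was arbitrary, almost surely

$$\Delta_n\to\log\frac ab,\qquad \ell_n\to\log\frac{a+b}{ab^2}.\tag{5}$$

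**Step 3: The ratio reveals the sum.** Define

$$\alpha_n=s_n(U)-\log a,\qquad\beta_n=s_n(V)-\log b,\qquad\kappa_n=s_n(L)-\log\frac{(a+b)^2}{ab}.$$

Here $\alpha_n$ is a function of $U$, and $\beta_n$ is a function of $V$. Also $\kappa_n$ is a function of $L$, because $(a+b)^2/(ab)$ depends only on $b/a=\lim_ie^{L_i}$. By (5), almost surely,

$$\alpha_n(U)-\beta_n(V)\to0,\qquad\beta_n(V)-\kappa_n(L)\to\log(a+b).\tag{6}$$

Since $U\bowtie V$, the first event in (6) has positive measure under $\mathcal L(U)\otimes\mathcal L(V)$. By Fubini's theorem, there is a fixed sequence $v$ such that, with the constants $c_n=\beta_n(v)$, the event $\{\alpha_n(U)-c_n\to0\}$ has positive probability. On this event, (6) gives almost surely

$$a+b=\exp\lim_n\,(c_n-\kappa_n(L)).$$

So, with positive probability, $a+b$ equals a fixed measurable function of $L$.

However, $a+b=\lim_iW_i$ is a function of $W$, so $(a+b)\bowtie L$. Moreover, $a+b$ has no atoms, by (Q4) applied to $a\bowtie b$. This contradicts (Q4). ∎

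### A.6 Proof of Theorem 1

Assuming that the two priors overlap on $\mathcal D$, we choose points at which the values of $f$ contradict Lemma 5.

**Preliminary: Evaluating densities.** Replacing $\nu$ by an equivalent probability measure multiplies all densities by a fixed positive function and changes no hypothesis. So assume $\nu(\mathcal X)=1$.

Fix a jointly Borel map $(g,x)\mapsto g(x)$ on $L^1(\nu)\times\mathcal X$ that selects a version of each $g$. For example, take the limit of the cell averages along a refining sequence of finite partitions that generates the Borel sets, and take $0$ where there is no finite limit.

For a class $k$, put $u(x)=f_k(x)$ and $v(x)=\sum_{j\ne k}f_j(x)$. Put $r(x)=v(x)/u(x)$ if both are positive, and $r(x)=0$ otherwise. Define the Borel set

$$\mathcal E=\big\{(f,x):\ r(x)>0\ \text{ and }\ \nu\{x':r(x')=r(x)\}=0\big\},$$

and let $\mathcal D_k=\{f:\nu\{x:(f,x)\in\mathcal E\}>0\}$.

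Where $r>0$, we have $q_k=1/(1+r)$. Where $r=0$ and $p>0$, we have $q_k\in\{0,1\}$. So $f\in\mathcal D_k$ exactly when $q_k(X)$ is not a discrete random variable. Hence $\mathcal D=\bigcup_k\mathcal D_k$, and this set is Borel.

Now suppose that a forward prior $\Pi_\to$ and a backward prior $\Pi_\leftarrow$ are not singular on $\mathcal D$. By the Lebesgue decomposition, there are a class $k$ and a probability measure $\lambda$ on $\mathcal D_k$ with

$$\lambda\ll\Pi_\to\quad\text{and}\quad\lambda\ll\Pi_\leftarrow.$$

**Step 1: Choosing the points.** By Fubini's theorem, every $x$ outside a $\nu$-null set has the following properties.

- In the forward model, almost surely $f_j(x)=p(x)q_j(x)$ for all $j$, and $\sum_jq_j(x)=1$.
- In the backward model, almost surely $f_j(x)=\pi_jg_j(x)$ for all $j$.
- In Case 2 of Assumption 1, $g_k(x)$ has no atom in $(0,\infty)$.

Write $\mathcal E^x=\{f:(f,x)\in\mathcal E\}$. Let $\mathcal X_1$ be the set of points $x$ outside this null set for which $\lambda(\mathcal E^x)>0$. Since $\lambda(\mathcal D_k)=1$, we have $\nu(\mathcal X_1)>0$.

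By the definition of $\mathcal E$ and Fubini's theorem, $\nu\otimes\nu$-almost every pair $(x,x')$ satisfies

$$\lambda\{f\in\mathcal E^x:\ r(x)=r(x')\}=0.\tag{7}$$

For each $x$, regard $\xi(x)=(u(x),v(x),\mathbf 1_{\mathcal E^x})$ as a random vector on $(\mathcal P,\lambda)$. Then $\xi$ is a measurable map from $\mathcal X$ to $L^0(\lambda;\mathbb R^3)$, the separable metric space of random vectors under convergence in probability.

Draw $x_0,x_1,\dots$ independently from $\nu(\cdot\mid\mathcal X_1)$. Almost surely, (7) holds for all pairs with distinct indices. Almost surely, too, $\xi(x_0)$ lies in the support of its own law, so each of its neighborhoods contains $\xi(x_i)$ for infinitely many $i$. Fix a realization with both properties. From now on the points are deterministic.

Passing to a subsequence, we have $\xi(x_i)\to\xi(x_0)$ $\lambda$-almost surely. In particular, almost surely on $\mathcal E^{x_0}$, all but finitely many of the events $\mathcal E^{x_i}$ occur. After we discard finitely many $x_i$ with $i\ge1$, the event

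$$\Omega=\bigcap_{i\ge0}\mathcal E^{x_i}$$

has positive $\lambda$-measure. Let $\lambda'=\lambda(\cdot\mid\Omega)$.

**Step 2: Removing the constraint $\sum_j\pi_j=1$.** In Case 1, let $T$ be a standard exponential variable independent of everything else. In Case 2, let $T=1$. Put

$$U_i=Tu(x_i),\quad V_i=Tv(x_i)\quad(i\ge1),\qquad a=Tu(x_0),\quad b=Tv(x_0).$$

In the backward model, $(T\pi_1,\dots,T\pi_K)$ has a Lebesgue density on $\mathbb R^K$ in Case 1, and a discrete law in Case 2. In both cases, (Q1) shows that

$$T\pi_1,\dots,T\pi_K,\ g_1,\dots,g_K$$

are quasi-independent. The sequence $U$ is a function of $(T\pi_k,g_k)$, and $V$ is a function of the remaining elements. Hence $U\bowtie V$ in the backward model.

Furthermore, no variable $T\pi_kg_k(x_i)$ with $i\ge0$ has an atom in $(0,\infty)$. This is because its two factors are quasi-independent and one of them has no such atom.

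**Step 3: Applying Lemma 5.** Work under $\lambda'\otimes\mathcal L(T)$. By Step 1, all the $U_i$, $V_i$, $a$ and $b$ are positive, and $U_i\to a$ and $V_i\to b$ almost surely. By (7), the variables $L_i=\log r(x_i)$ are almost surely distinct. These are conditions 3 and 2.

Since $\lambda'\ll\Pi_\leftarrow$, Step 2 and (Q2) give $U\bowtie V$ and condition 4.

In the forward model, on the event $\{f\in\Omega\}$, we have

$$W_i=Tp(x_i),\qquad L_i=\log\frac{1-q_k(x_i)}{q_k(x_i)}.$$

So $W$ is a function of $(T,p)$, and $L$ is a function of $q$. We have $(T,p)\bowtie q$ and $\lambda'\ll\Pi_\to(\cdot\mid\Omega)$. Thus (Q2) gives $W\bowtie L$.

All four conditions of Lemma 5 hold, which is impossible. ∎

### A.7 Proof of Corollary 1

Let $\mathcal S_{ij}\subset\mathcal D$ be the set that Theorem 1 provides for the $i$th forward prior and the $j$th backward prior. The set $\mathcal S=\mathcal D\cap\bigcup_i\bigcap_j\mathcal S_{ij}$ has measure one under each forward prior in the family, and measure zero under each backward one.

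Let $\Phi$ return $X\to Y$ on $\mathcal S$, return $Y\to X$ on $\mathcal D\setminus\mathcal S$, and return "no relationship" elsewhere. ∎

### A.8 Proof of Proposition 1

We use the standard Dirichlet construction. Let $C_1,C_2,\dots$ be the level sets of $q$ that have positive probability. Put

$$\phi_j=\frac{p\,\mathbf 1_{C_j}}{P(X\in C_j)},\qquad t_{jk}=P(X\in C_j,\,Y=k).$$

Since $f$ is tabular, $f_k=\sum_jt_{jk}\phi_j$.

For $M>0$, let the $\gamma_{jk}$ be independent $\mathrm{Gamma}(Mt_{jk},1)$ variables, with $\gamma_{jk}=0$ when $t_{jk}=0$. Define

$$\tilde t_{jk}=\frac{\gamma_{jk}}{\sum_{j',k'}\gamma_{j'k'}},\qquad \tilde f_k=\sum_j\tilde t_{jk}\phi_j.$$

For independent gamma variables with a common scale and summable shapes, the sum is independent of the proportions.

- Applied to each row $j$, this shows that $\tilde p$ and $\tilde q$ are independent. So the law of $\tilde f$ is a forward prior.
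- Applied to each column $k$, it shows that $\tilde\pi,\tilde g_1,\dots,\tilde g_K$ are independent, with $\tilde\pi\sim\mathrm{Dirichlet}(M\pi)$. So it is also a backward prior.

Finally, $\mathbb E\tilde t_{jk}=t_{jk}$ and $\mathbb E|\tilde t_{jk}-t_{jk}|\le\min(2t_{jk},M^{-1/2})$. Hence $\mathbb E\tilde f=f$. By dominated convergence, $\mathbb E\|\tilde f-f\|_1\to0$ as $M\to\infty$. ∎

### A.9 Proof of Proposition 2

Let $B$ be a standard Brownian motion on $[0,1]$, and let $c$ be an independent standard normal variable. Put

$$p(x)\propto e^{B_x},\qquad q_2(x)=\frac{e^{c+x}}{1+e^{c+x}}.$$

This defines a forward prior concentrated on $\mathcal D$. Let

$$\tilde B_x=B_x-\log\frac{1+e^{c+x}}{1+e^c},\qquad \tilde c=\log\frac{\pi_2}{\pi_1}.$$

Then $g_1(x)\propto e^{\tilde B_x}$ and $g_2(x)\propto e^{x+\tilde B_x}$, while $\tilde c=c+\log\int_0^1e^xg_1(x)\,dx$.

By the Cameron–Martin theorem, adding a smooth function that vanishes at $0$ preserves the null sets of Wiener measure. So $\mathcal L(c,\tilde B)$ is equivalent to $\mathcal L(c)\otimes\mathcal L(B)$. The same is true of $\mathcal L(\tilde c,\tilde B)$, because $\tilde c-c$ is a function of $\tilde B$.

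Now give $(\tilde c,\tilde B)$ exactly this product law. The resulting prior has the same null sets as the forward prior. Under it, $\pi$ has a density and is independent of $(g_1,g_2)$. ∎

### A.10 Proof of Corollary 2

Under $G$, the variables $Y$ and $Z$ are parents of $X$, so their joint distribution is a function of the mechanisms other than that of $X$. Hence, for almost every $z$, the law of $f^z$ under $\Pi_G$ is a backward prior satisfying Case 1.

Under $G'$, the joint distribution of $(X,Z)$ is a function of the mechanisms other than that of $Y$. Hence, for almost every $z$, the law of $f^z$ under $\Pi_{G'}$ is a forward prior.

Let $\lambda$ be a probability measure that is absolutely continuous with respect to both $\Pi_G$ and $\Pi_{G'}$. By Theorem 1, $\lambda(f^z\in\mathcal D)=0$ for almost every $z$. By Fubini's theorem, the set $\{z:f^z\in\mathcal D\}$ is null $\lambda$-almost surely. So the two priors have no common component on the stated set. ∎

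### A.11 Proof of Theorem 2

We follow Doob's martingale argument. Draw $J$ with probabilities $w_j$, then $f\sim\Pi_J$, and then an infinite independent sample from $f$. Let $R$ be the relationship represented by $\Pi_J$. By Corollary 1, $R=\Phi(f)$ almost surely.

Fix a countable algebra that generates the Borel sets of $\mathcal X\times\{1,\dots,K\}$. By the strong law of large numbers, the sample almost surely determines the probability under $f$ of every set in this algebra. The map from $f$ to these probabilities is Borel and injective, so it has a Borel inverse on its image. Thus $f$, and hence $R$, is almost surely a measurable function of the sample.

By Lévy's martingale convergence theorem, the posterior probability of $R$ given the first $N$ observations tends to one almost surely. Since every $w_j$ is positive, this also holds conditionally on $J=j$. Fubini's theorem gives the first claim, and dominated convergence gives the second. ∎
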